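\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,hyperref}
\usepackage[]{geometry}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\G}{\mathcal G}

\title{Optimal estimation of the index of a Tweedie mixture with unknown mixing law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of Tweedie laws has Laplace transform $g(\sgn(\gamma)\{(\theta+s)^\gamma-\theta^\gamma\})$, where $g$ is the transform of the mixing law. We determine how accurately the index $\gamma$ can be estimated when $g$ is unknown. For $\gamma<-2$, the zeros of the imaginary part of the empirical Laplace transform give explicit $\sqrt n$-consistent estimators and a chi-squared goodness-of-fit test, for every mixing law not concentrated at zero. Outside this range, locally uniform $\sqrt n$-consistency is impossible. Suppose that the mixing law has a known bound on its exponential moment of order $c$ and a known positive lower bound on its mean. Then the local minimax rate is $\{(\log n)^{2-|\gamma|}/n\}^{1/2}$ for $-2<\gamma<0$, and also for $0<\gamma<1$ when $\theta$ is known to be zero. For $0<\gamma<1$ and $0<\theta^\gamma<c$ the rate is $n^{-\omega/2+o(1)}$, where $\omega\in\,]0,1[$ is a harmonic measure, while identifiability fails if $\theta^\gamma>c$. All the rates are attained without evaluating a density.
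\end{abstract}

\section{Introduction}\label{SecIntro}
Several useful models for non-negative data are obtained by replacing the intensity parameter of a Tweedie law with a random variable. The construction produces the positive Linnik laws and their tempered versions (see \citealp{BCCP}, \citealp{TBC}), sums of gamma claims with a mixed Poisson count, and Brownian passage times over a random threshold. The densities are in general intractable. The Laplace transform, on the other hand, is a simple function of an index $\gamma$, a tempering parameter $\theta$ and the transform $g$ of the mixing law.

\cite{BDMPP} base inference for this class on the empirical Laplace transform and its derivatives at a data-driven point. They work out estimators and goodness-of-fit (GOF) tests for the positive stable and Tweedie laws, where $g$ is an exponential. Their method, like maximum likelihood (see \citealp{MAS}), needs a parametric form for $g$. However, the mixing variable is not observed, and there is seldom a reason to prefer one law for it. It is thus natural to ask whether $\gamma$ can be estimated over the whole class, and at what cost.

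The closest results concern duration models. If $\theta=0$, $X$ is an observation and $T$ is an independent standard exponential variable, then $T/X$ has survival function $g(s^\gamma)$. This is the Weibull mixture of \cite{HS}. \cite{HAHN} shows that its information is singular, and \cite{ISH} obtains optimal rates under moment conditions on the mixing law. These results give no lower bound when $X$ itself is observed, and they do not cover $\theta>0$. \cite{ABB} studies the identification of passage-time models with a random threshold and covariates. \cite{BEL} estimates a L\'evy process under an unknown time change when at least two independent components are observed, and points out that identifiability may fail in dimension one. \cite{BP} consider the jump activity index in nonparametric classes of time-changed processes. For random sums, \cite{BMP} obtain minimax rates when the law of the count is known. We are not aware of earlier optimal rates for Tweedie mixtures with unknown $g$.

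In this paper we find these rates. The mixing law ranges over the laws with mean at least $b$ and exponential moment of order $c$ at most $M$, for known $b$, $c$ and $M$. The local minimax rates for $\gamma$ are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Parameters & Rate & Propositions\\
\hline
$\gamma<-2$, $\theta>0$ & $n^{-1/2}$ & \ref{ProRoot}, \ref{ProLow}\\
$-2<\gamma<0$, $\theta>0$ & $n^{-1/2}(\log n)^{1-|\gamma|/2}$ & \ref{ProCorner}, \ref{ProLow}\\
$0<\gamma<1$, $\theta=0$ known & $n^{-1/2}(\log n)^{1-\gamma/2}$ & \ref{ProCorner}, \ref{ProLow}\\
$0<\gamma<1$, $0<\theta^\gamma<c$ & $n^{-\omega/2+o(1)}$ & \ref{ProTemp}, \ref{ProLow}\\
$0<\gamma<1$, $\theta^\gamma>c$ & not identifiable & \ref{ProId}\\
\hline
\end{tabular}
\end{center}
Here $\omega\in\,]0,1[$ is the harmonic measure defined in Section \ref{SecTemp}. Except in the third row, the estimators treat $\theta$ as unknown, while the lower bounds hold even if it is known. In the first row no moment condition is needed for asymptotic normality, and we also obtain a GOF test for the entire mixture class. In terms of the Tweedie variance power $(\gamma-2)/(\gamma-1)$, the parametric rate survives an unknown mixing law exactly when the power lies in $]1,4/3[$.

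All the cases rest on one observation. Whatever $g$ is, the Laplace transform is real on the ray $\arg(\theta+s)=\pi/|\gamma|$, wherever it can be continued to that ray. For $|\gamma|>2$ the ray enters the half-plane where the transform is estimated directly. Otherwise it has to be reached by analytic continuation, and the cost of the continuation is the minimax rate. The tools are classical. The identity for $|\gamma|>2$ is the one behind the indeterminate moment problem of \cite{STI}. Our upper bounds use Carleman's device of damping a Cauchy integral by an exponential weight. Harmonic measure is known to govern the stability of analytic continuation (see e.g.\ \citealp{TRE}), and \cite{PSW} use complex analysis to find minimax exponents in a linear problem. Here the quantity to be recovered is the exponent of a branch point, whose position may also be unknown.

Section \ref{SecPreli} describes the model. Section \ref{SecRoot} treats the case $\gamma<-2$, Section \ref{SecCorner} the two cases with a logarithmic loss, and Section \ref{SecTemp} the tempered stable case. The lower bounds are proven in Section \ref{SecLow}, and Section \ref{SecDisc} lists what remains open.

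\section{Preliminaries}\label{SecPreli}
Let $\gamma<1$, $\gamma\neq0$ and $\theta\geq0$, with $\theta>0$ if $\gamma<0$. We write $\alpha=|\gamma|$ and $\varsigma=\sgn(\gamma)$. The Tweedie law ${\rm TW}(\gamma,\lambda,\theta)$ has Laplace transform $\exp[-\varsigma\lambda\{(\theta+s)^\gamma-\theta^\gamma\}]$. If $\lambda$ is replaced with a non-negative random variable (r.v.) $V$ with law $G$ and Laplace transform $g$, we obtain a r.v.\ $X$ with law $P_{\gamma,\theta,G}$ and Laplace transform
\begin{gather}\label{model}
L(s)=h(z),\qquad z=w^\gamma,\qquad w=\theta+s,\qquad h(z)=g(\varsigma\{z-\theta^\gamma\}).
\end{gather}
Given independent copies $X_1,\ldots,X_n$ of $X$, we put $L_n(s)=n^{-1}\sum_{i=1}^ne^{-sX_i}$ for complex $s$.

\begin{example}
If $\gamma<0$, then $X$ is a sum of independent gamma r.v.s with shape $\alpha$ and rate $\theta$. Given $V$, their number is Poisson with mean $V\theta^\gamma$. In this case $h(0)=P(X=0)$.
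\end{example}

\begin{example}
If $\theta=0$, then $X$ is a scale mixture of positive stable r.v.s and $h(0)=1$. A gamma law for $V$ gives the positive Linnik law or, for $\gamma,\theta>0$, its tempered version. If $\gamma=1/2$, then $X$ is the time at which a Brownian motion with drift $\sqrt{2\theta}$ reaches the independent level $V/\sqrt2$.
\end{example}

Fix $b,c>0$ and $M>e^{bc}$, and consider the class
\begin{gather*}
\G=\Big\{G:\ \int v\,G(dv)\geq b,\quad\int e^{cv}\,G(dv)\leq M\Big\}
\end{gather*}
together with the parameter regions
\begin{align*}
\Theta_1&=\{\gamma<-2,\ \theta>0\},&\Theta_2&=\{-2<\gamma<0,\ \theta>0\},\\
\Theta_3&=\{0<\gamma<1,\ \theta=0\},&\Theta_4&=\{0<\gamma<1,\ 0<\theta^\gamma<c\}.
\end{align*}
For $G\in\G$, the function $h$ is analytic and bounded by $M$ on the half-plane
\begin{gather*}
\Pi(c)=\{z:\ \varsigma(\Re z-\theta^\gamma)>-c\},
\end{gather*}
which contains the origin in all four regions.

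Let $K$ be a compact subset of one region. With the weak topology on $\G$, the set $K\times\G$ is compact, and $L(s)$, $h(0)$ and $h'(0)$ are continuous on it by uniform integrability. Since $|h'(0)|=\int ve^{\varsigma v\theta^\gamma}G(dv)>0$, this derivative is bounded away from zero. The Taylor coefficients of $h$ are real and $|\Im z^j|\leq j|z|^{j-1}|\Im z|$. Hence, as $z\to0$ and uniformly on $K\times\G$,
\begin{gather}\label{local}
h(z)-h(0)=h'(0)\,z\,\{1+O(|z|)\},\qquad \Im h(z)=h'(0)\,\Im z\,\{1+O(|z|)\}.
\end{gather}

\begin{proposition}\label{ProId}
On each set $\Theta_j\times\G$ the law of $X$ determines $\gamma$, and on $\Theta_4\times\G$ it also determines $\theta$. If instead $0<\gamma<1$ and $\theta^\gamma>c$, then for every $\gamma_1>\gamma$ close enough to $\gamma$ there are $G,G_1\in\G$ such that $P_{\gamma,\theta,G}=P_{\gamma_1,\theta,G_1}$.
\end{proposition}

\begin{proof}
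In the first three regions, \eqref{local} gives $L(s)-h(0)\sim h'(0)s^\gamma$ as $s^\gamma\to0$. In $\Theta_4$, the function $L$ is analytic for $\Re s>-\theta$, and $L(s)-L(-\theta)\sim h'(0)(\theta+s)^\gamma$ as $s\downarrow-\theta$. Thus $-\theta$ is its rightmost singularity and $\gamma$ is the exponent there.

For the last assertion, take $\lambda>b$ with $e^{c\lambda}<M$, let $G$ be the Dirac mass at $\lambda$, and let $G_1={\rm TW}(\gamma/\gamma_1,\lambda,\theta^{\gamma_1})$. The two transforms \eqref{model} coincide. As $\gamma_1\downarrow\gamma$, the mean of $G_1$ tends to $\lambda$ and, since $c<\theta^\gamma$, its exponential moment of order $c$ tends to $e^{c\lambda}$.
\end{proof}

We often compare $(\gamma,\theta,G)$ with a second triple $(\gamma_1,\theta_1,G_1)$, whose associated functions carry the subscript $1$. We then write
\begin{gather}\label{chi}
\delta=\gamma_1/\gamma-1,\qquad d=\theta_1-\theta,\qquad\chi(z)=z^{1+\delta}(1+dz^{-1/\gamma})^{\gamma_1},
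\end{gather}
so that $L_1(s)=h_1(\chi(z))$ if $\Re w>0$, $\Re(w+d)>0$ and $|d/w|<1$. In the large-sample upper bounds the true triple may depend on $n$, which makes them uniform. The letter $C$ denotes a positive constant, independent of $n$, which may change from line to line. Area measure is denoted by $dA$.

\section{Parameter estimation and GOF testing for $\gamma<-2$}\label{SecRoot}
For $\sigma>0$, let
\begin{gather*}
S(\sigma,\tau)=-\Im L(\sigma+i\tau)=E\{e^{-\sigma X}\sin(\tau X)\},
\end{gather*}
and let $S_n$ be its empirical counterpart. Suppose that $\alpha>2$ and put
\begin{gather*}
\tau(\sigma)=(\theta+\sigma)\tan(\pi/\alpha).
\end{gather*}
At $s=\sigma+i\tau(\sigma)$, the number $z$ in \eqref{model} is real and negative. Therefore
\begin{gather}\label{ray}
S(\sigma,\tau(\sigma))=0\qquad\text{for every $\sigma>0$ and every $G$}.
\end{gather}
These zeros lie on a straight line which determines $(\gamma,\theta)$, and we estimate the line.

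Since $S$ may have further zeros, a pilot step selects the right ones. Let $B(\sigma)$ be the smallest positive zero of $S_n(\sigma,\cdot)$, and let $\widetilde\tau$ be the affine function which agrees with $B$ at $\log n$ and $2\log n$. Fix $0<\sigma_1<\ldots<\sigma_k$, with $k\geq2$, and let $A_j$ be the zero of $S_n(\sigma_j,\cdot)$ nearest to $\widetilde\tau(\sigma_j)$. With $\tau_j=\tau(\sigma_j)$, let $\Sigma$ be the variance-covariance matrix of the r.v.s
\begin{gather*}
Z_j=-\frac{e^{-\sigma_jX}\sin(\tau_jX)}{E\{Xe^{-\sigma_jX}\cos(\tau_jX)\}},\qquad j=1,\ldots,k.
\end{gather*}
Its estimator $\widehat\Sigma$ is obtained by replacing $\tau_j$ with $A_j$ and expectations with sample means. Finally, let $\mathbf A=(A_1,\ldots,A_k)^\top$, let $\mathbf D$ be the matrix with rows $(1,\sigma_j)$, and set
\begin{gather*}
T_n=n\min_{\mathbf a\in\mathbb R^2}(\mathbf A-\mathbf{Da})^\top\widehat\Sigma^{-1}(\mathbf A-\mathbf{Da}),\qquad
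(\widehat\gamma,\widehat\theta)=\Big(-\frac{\pi}{\arctan\widehat a_1},\ \frac{\widehat a_0}{\widehat a_1}\Big),
\end{gather*}
where $(\widehat a_0,\widehat a_1)$ is the minimizer.

\begin{proposition}\label{ProRoot}
Suppose that $(\gamma,\theta)$ converges to a point of $\Theta_1$ and that $G$ converges weakly to a law not concentrated at zero. The above quantities are well defined with probability tending to one, and $\sqrt n(\widehat\gamma-\gamma,\widehat\theta-\theta)$ converges in distribution to $\mathrm N_2(0,J(\mathbf D^\top\Sigma^{-1}\mathbf D)^{-1}J^\top)$. Here, $J$ is the Jacobian matrix of $(a_0,a_1)\mapsto(-\pi/\arctan a_1,a_0/a_1)$, and $J$ and $\Sigma$ are evaluated at the limit. If $k\geq3$, then $T_n$ converges in distribution to $\chi^2_{k-2}$.
\end{proposition}

\begin{proof}
We have $|h|\leq1$ for $\Re z\leq\theta^\gamma$, so \eqref{local} holds uniformly along the sequence without moment conditions. With $w=\theta+\sigma+i\tau$, it gives
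\begin{gather*}
S(\sigma,\tau)=h'(0)|w|^{-\alpha}\sin(\alpha\arg w)\{1+O(\sigma^{-\alpha})\}.
\end{gather*}
Thus, for large $\sigma$ and $0<\eta\leq1$, the ratio $S(\sigma,\tau)/\tau$ is at least $\eta\sigma^{-\alpha-2}/C$ on $]0,\tau(\sigma)-\eta]$, and at most $-\eta\sigma^{-\alpha-2}/C$ at $\tau(\sigma)+\eta$. The derivative of $x\mapsto e^{-\sigma x}\sin(\tau x)/\tau$ is bounded by $e^{-\sigma x}(1+\sigma x)$. If $F$ and $F_n$ are the true and empirical distribution functions, integration by parts yields
\begin{gather*}
\sup_{\tau>0}|S_n(\sigma,\tau)-S(\sigma,\tau)|/\tau\leq2\|F_n-F\|_\infty/\sigma.
\end{gather*}
It follows that $B(\sigma)-\tau(\sigma)=O_P(n^{-1/2}\sigma^{\alpha+1})$ at the two pilot points. Hence $\widetilde\tau(\sigma_j)-\tau_j\to0$ in probability.

The zero in \eqref{ray} is simple. Indeed, at that point $\partial_\tau S=\alpha zh'(z)\Re w/|w|^2$, and $h'>0$ on the negative axis. Moreover, $S_n-S$ and its derivative in $\tau$ tend to zero in probability, locally uniformly in $\tau$. Consequently $A_j-\tau_j\to0$ in probability, and the Mean Value Theorem gives
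\begin{gather*}
A_j-\tau_j=-S_n(\sigma_j,\tau_j)/\partial_\tau S(\sigma_j,\tau_j)+o_P(n^{-1/2}).
\end{gather*}
The r.v.s $Z_j$ are centered and uniformly bounded, so $\sqrt n(A_j-\tau_j)_{j\leq k}$ converges in distribution to $\mathrm N_k(0,\Sigma)$, and $\widehat\Sigma$ is consistent. The matrix $\Sigma$ is non-singular, because the functions $e^{-\sigma_jx}\sin(\tau_jx)$ are linearly independent and $X$ has a positive density on $]0,\infty[$. Since $\tau_j=\theta\tan(\pi/\alpha)+\sigma_j\tan(\pi/\alpha)$, the assertions follow from generalized least squares and the Delta Method.
\end{proof}

\section{Inference for stable mixtures and for $-2<\gamma<0$}\label{SecCorner}
In this section $K$ is a compact subset of $\Theta_2$ or of $\Theta_3$. Put $\widetilde L=L-h(0)$. Its empirical counterpart $\widetilde L_n$ is $L_n$ minus the proportion of zeros in the first case, and $L_n-1$ in the second.

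On the half-plane $\Re\xi>0$, define
\begin{gather*}
\mu(d\xi)=\frac{(\Re\xi)^2}{(1+|\xi|)^6}\,dA(\xi),\qquad W(\xi)=\frac{(1+|\xi|)^3}{(\Re\xi)^2}.
\end{gather*}
For an analytic $f$, averaging over the disc with center $\xi$ and radius $\Re\xi/2$ gives
\begin{gather}\label{point}
|f(\xi)|\leq CW(\xi)\|f\|_{L^2(\mu)}.
\end{gather}
Let
\begin{gather*}
u=(\log n)^{-(2-\alpha)},\qquad a=u^{1/\gamma},\qquad r_n(\gamma)=(nu)^{-1/2}.
\end{gather*}
The estimator $(\widehat\gamma,\widehat\theta,\widehat G)$ is a measurable minimizer on $K\times\G$ of the continuous criterion
\begin{gather*}
Q_n(\gamma,\theta,G)=\frac1u\int|\widetilde L_n(a\xi)-\widetilde L(a\xi)|^2\,\mu(d\xi),
\end{gather*}
in which $u$, $a$ and $\widetilde L$ are those of the candidate triple. Its rate is a consequence of the following deterministic inequality.

\begin{proposition}\label{ProStab}
There is $C>0$ with the following property. Take two triples in $K\times\G$ with $|\delta|\leq1/C$, and let $m\geq C$. If
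\begin{gather*}
|\widetilde L(s)-\widetilde L_1(s)|\leq\varepsilon W(m^{(2-\alpha)/\gamma}s)\qquad\text{for }\Re s>0,
\end{gather*}
then $|\delta|\leq Cm^{(2-\alpha)(1+\delta)}(\varepsilon+e^{-m/C})$.
\end{proposition}

\begin{proof}
Put $\nu=(2-\alpha)/\alpha$ and $p=(2-\alpha)(1+\delta)$. Uniformly on $K$, choose $\eta\in\,]0,\pi/4]$ with $\nu\eta\leq\pi/2$, a positive $\kappa\leq\min(\nu,1)/4$, an integer $l\geq3\nu+2$, and then a sufficiently small $r>0$. On the sector $0<|\zeta|\leq r$, $0\leq\arg\zeta\leq\pi/2+\eta$, define
\begin{gather*}
z=e^{-i\pi}\zeta^{2-\alpha},\qquad w=z^{1/\gamma},\qquad f(\zeta)=h(z)-h(0)-h_1(\chi(z))+h_1(0),
\end{gather*}
where the powers of $z$ are computed with $\arg z=-\pi+(2-\alpha)\arg\zeta$. In $\Theta_3$ we have $d=0$, and in $\Theta_2$ we have $|1/w|=|\zeta|^\nu$. Hence $z$, $d/w$ and $\chi(z)$ are small, and $f$ is analytic and bounded by $4M$. If $\arg\zeta=\pi/2+\phi$ with $0<\phi\leq\eta$, then $|\arg w|=\pi/2-\nu\phi$. At such a point $f(\zeta)=\widetilde L(s)-\widetilde L_1(s)$, provided that $s=w-\theta$ has a positive real part.

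We integrate $f$ against the kernels
\begin{gather*}
k_j(\zeta)=m\,q_j(m\zeta)\exp(m\zeta^{1+\kappa}),\qquad q_j(x)=\frac{x^{l+j}e^{-x}}{(1+x)^{2l+3}},\qquad j=0,1.
\end{gather*}
By Cauchy's Theorem, the segment $[0,r]$ can be replaced with the path
\begin{gather*}
\zeta(t)=te^{i\{\pi/2+\phi(t)\}},\qquad\phi(t)=\frac{\eta}{2(1+mt)}+t^{2\kappa},\qquad0<t\leq r,
\end{gather*}
followed by the circular arc from $\zeta(r)$ to $r$.

On the path, $\Re w\geq|w|\phi(t)/C$. In $\Theta_2$ this is at least $t^{-\nu/2}/C\geq2\theta$. In both regions, therefore, $\Re s\geq|w|/\{C(1+mt)\}$ and $|s|\leq2|w|$. Since $m^{(2-\alpha)/\gamma}|w|=(mt)^{\varsigma\nu}$, the hypothesis gives $|f|\leq C\varepsilon\{mt+1/(mt)\}^l$. Moreover, $|\zeta'(t)|\leq C$ and
\begin{gather*}
m\Re(-\zeta+\zeta^{1+\kappa})\leq1+mt^{1+2\kappa}-mt^{1+\kappa}\sin(\kappa\pi/2)\leq1.
\end{gather*}
Thus the path contributes at most $C\varepsilon$.

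On the arc, $\Re(-\zeta+\zeta^{1+\kappa})\leq-1/C$ for large $m$. Indeed, if $\arg\zeta\leq\pi/(2+\kappa)$, the first term is negative of order $r$ and dominates the second. On the rest of the arc the second term is negative of order $r^{1+\kappa}$, while the first is at most $1/m+r^{1+2\kappa}$. Since $k_j$ is real on $[0,r]$, we conclude that
\begin{gather}\label{jumpbound}
\Big|\int_0^r\Im f(t)\,k_j(t)\,dt\Big|\leq C(\varepsilon+e^{-m/C}),\qquad j=0,1.
\end{gather}

It remains to evaluate these integrals. For $\zeta=t>0$ the number $h(z)$ is real, while \eqref{chi} gives
\begin{gather*}
|\chi|=t^p\{1+O(t^\nu)\},\qquad\arg\chi=-\pi-\pi\delta-d_*t^\nu\{1+O(t^\nu)\},
\end{gather*}
with $d_*=\gamma_1d\sin(\pi/\alpha)$. From \eqref{local},
\begin{gather*}
\Im f(t)=-h_1'(0)\,t^p\big[\pi\delta\{1+e_1(t)\}+d_*t^\nu\{1+e_2(t)\}\big],\qquad|e_i(t)|\leq C(\delta^2+t^\nu+t^p).
\end{gather*}
Substitute $t=x/m$ and note that $\exp(mt^{1+\kappa})\leq e^{x/2}$. By dominated convergence, the integral in \eqref{jumpbound} is
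\begin{gather*}
-h_1'(0)\,m^{-p}\big[\pi\delta\{I_j+o(1)\}+d_*m^{-\nu}\{I_{j+\nu}+o(1)\}\big],\qquad I_y=\int_0^\infty x^{2-\alpha+y}q_0(x)\,dx,
\end{gather*}
uniformly as $m\to\infty$ and $\delta\to0$. Since $x$ and $x^\nu$ are strictly increasing, Chebyshev's covariance inequality gives $I_0I_{1+\nu}>I_1I_\nu$. The two relations can therefore be solved for $(\delta,d_*m^{-\nu})$ with a uniformly bounded inverse matrix, and the result follows.
\end{proof}

\begin{proposition}\label{ProCorner}
For any sequence of true triples in $K\times\G$, it holds $\widehat\gamma-\gamma=O_P(r_n(\gamma))$.
\end{proposition}

\begin{proof}
In $\Theta_2$, the quantity $nE|\widetilde L_n(s)-\widetilde L(s)|^2$ is at most $\widetilde L(2\Re s)\leq C(\Re s)^\gamma$. In $\Theta_3$ it is at most
\begin{gather*}
E\min(4,|s|^2X^2)\leq C\{1-L(|s|)\}\leq C|s|^\gamma.
\end{gather*}
Since $a^\gamma=u$, we obtain $E(Q_n)\leq C/n$ at the true triple. The criterion is thus $O_P(1/n)$ both there and at the estimator, which we take as the second triple.

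The values of $u$, and of $a$, for the two triples differ by a factor of at most $(\log n)^{C|\delta|}$. Also, $W(t\xi)\leq\max(t,t^{-2})W(\xi)$. Two applications of \eqref{point} then give, uniformly in $\Re s>0$,
\begin{gather*}
|\widetilde L(s)-\widetilde L_1(s)|\leq O_P(n^{-1/2})(\log n)^{C|\delta|}\sqrt u\,W(s/a).
\end{gather*}
The right-hand side tends to zero on compact sets. Compactness of $K\times\G$ and Proposition \ref{ProId} imply that $\delta\to0$ in probability. Proposition \ref{ProStab}, with $m$ a large multiple of $\log n$, now yields $|\delta|\leq O_P(r_n(\gamma))(\log n)^{C|\delta|}$. In particular $\delta=O_P(n^{-1/3})$, so the last factor tends to one.
\end{proof}

\section{Inference for tempered stable mixtures}\label{SecTemp}
Let $(\gamma,\theta)\in\Theta_4$. The r.v.\ $e^{-sX}$ has a finite variance for $\Re s\geq-\theta/2$. In the variable $z$, this half-plane becomes
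\begin{gather}\label{Omega}
\Omega=\{w^\gamma:\ \Re w\geq\theta/2\}.
\end{gather}
The L\'evy representation of $w^\gamma$ shows that $\Re w^\gamma\geq(\Re w)^\gamma$. Hence $\Omega$ lies in $\Re z\geq(\theta/2)^\gamma$, at a positive distance from the branch point $z=0$.

The set $D=\Pi(c)\setminus\Omega$ is a curved strip containing the origin. Let $U$ be the bounded harmonic function on $D$ which equals $0$ on $\partial\Pi(c)$ and $1$ on $\partial\Omega$, and define
\begin{gather*}
\omega=\omega(\gamma,\theta,c)=U(0).
\end{gather*}
Thus $\omega$ is the probability that a planar Brownian motion started at the origin reaches $\Omega$ before leaving $\Pi(c)$. We have $U=\Re\Phi$, where $\Phi$ maps $D$ conformally onto the strip $0<\Re\Phi<1$ and is real and increasing on $D\cap\mathbb R$.

\begin{remark}
By scaling, $\omega$ depends only on $\gamma$ and $c/\theta^\gamma$. Comparison of $\Omega$ with the ray $[(\theta/2)^\gamma,\infty[$ and with the half-plane $\Re z\geq(\theta/2)^\gamma$ gives
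\begin{gather*}
\frac2\pi\arcsin x\leq\omega\leq x,\qquad x=\frac{c-\theta^\gamma}{c-\theta^\gamma+(\theta/2)^\gamma}.
\end{gather*}
In particular, $\omega\to1$ as $c/\theta^\gamma\to\infty$, and $\omega\to0$ at the identifiability threshold of Proposition \ref{ProId}.
\end{remark}

\begin{proposition}\label{ProHolder}
Let $(\gamma_0,\theta_0)\in\Theta_4$ and $0<\omega'<\omega(\gamma_0,\theta_0,c)$. There are a neighbourhood $\mathcal N$ of $(\gamma_0,\theta_0)$ and a compact subset $\mathcal S$ of $\{\Re s>-\theta_0/2\}$ such that any two triples in $\mathcal N\times\G$ satisfy
\begin{gather*}
|\gamma-\gamma_1|+|\theta-\theta_1|\leq C\varepsilon^{\omega'},\qquad\varepsilon=\sup_{s\in\mathcal S}|L(s)-L_1(s)|.
\end{gather*}
\end{proposition}

\begin{proof}
In this proof $\Pi(c)$, $\Omega$, $\Phi$ and $\omega$ refer to $(\gamma_0,\theta_0)$. Choose $\eta>0$ such that $(\omega-3\eta)/(1+3\eta)=\omega'$. The curve $\partial\Omega$ is analytic, so $\Phi^{-1}$ extends by reflection across bounded parts of the line $\Re\Phi=1$. For a small $\eta_1\in\,]0,\eta]$, it maps the rectangle
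\begin{gather*}
\eta\leq\Re\Phi\leq1+\eta_1,\qquad|\Im\Phi|\leq2/\sqrt\eta
\end{gather*}
onto a compact set $D_0\subset\Pi(c)$, and the right side into the interior of $\Omega$. Put $\Psi=\Phi+\eta\Phi^2-2\eta$. Then $\Re\Psi\leq1+3\eta$ on the right side and $\Re\Psi\leq0$ on the other three sides. Moreover, $\Psi(0)>\omega-2\eta$, $\Psi'(0)>0$, and $\Psi(-t)\leq\Psi(0)-t/C$ on the negative part of the real axis in $D_0$.

We may assume that $\varrho=|\delta|+|d|>0$. Define $m$ and $\ell$ by
\begin{gather*}
\varrho=e^{-m(\omega-3\eta)},\qquad\ell=m\Psi'(0).
\end{gather*}
Shrinking $\mathcal N$ makes $m$ as large as we please. Remove from $D_0$ the disc $|z|<1/\ell$, and cut the rest along the negative axis. On the resulting set,
\begin{gather}\label{taylor}
\chi(z)=z+\delta z\log z+\gamma_1d\,z^{1-1/\gamma}+O(\varrho^2m^C).
\end{gather}
In particular, $\chi(z)-z$ is uniformly small, so $f(z)=h(z)-h_1(\chi(z))$ is analytic there and bounded by $2M$. On the right side, $f(z)=L(s)-L_1(s)$, where $s=z^{1/\gamma}-\theta$ stays in a fixed compact set $\mathcal S$ of the required form.

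Let $\mathcal H$ be the contour which starts at $\Phi^{-1}(\eta)$, follows the lower edge of the cut, goes round the circle $|z|=1/\ell$ and returns along the upper edge. Cauchy's Theorem gives
\begin{gather}\label{hankel}
\Big|\int_{\mathcal H}f(z)(\ell z)^je^{m\Psi(z)}\,dz\Big|\leq Cm\{1+\varepsilon e^{m(1+3\eta)}\},\qquad j=0,1.
\end{gather}
Functions which are analytic on all of $D_0$ integrate to zero over $\mathcal H$. We may thus replace $f(z)$ with $h_1(z)-h_1(\chi(z))$ and, after using \eqref{taylor}, replace $\log z$ with $\log(\ell z)$. Substitute $z=\xi/\ell$. By dominated convergence as $m\to\infty$, the integral in \eqref{hankel} equals
\begin{gather*}
-2\pi i\,h_1'(0)e^{m\Psi(0)}\big[\delta\ell^{-2}\{a_j+o(1)\}+\gamma_1d\,\ell^{1/\gamma-2}\{b_j+o(1)\}+O(\varrho^2m^C)\big].
\end{gather*}
Here $a_j$ and $b_j$ are the integrals of $\xi^{j+1}e^\xi\log\xi/(2\pi i)$ and $\xi^{j+1-1/\gamma}e^\xi/(2\pi i)$ over the infinite Hankel contour, namely
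\begin{gather*}
a_0=1,\qquad a_1=-2,\qquad b_0=1/\Gamma(1/\gamma-1),\qquad b_1=(1/\gamma-2)b_0.
\end{gather*}
Since $a_0b_1-a_1b_0=b_0/\gamma>0$, one of the two integrals has modulus at least
\begin{gather*}
\varrho m^{-2}e^{m\Psi(0)}/C\geq m^{-2}e^{m\eta}/C.
\end{gather*}
For large $m$, this is compatible with \eqref{hankel} only if $\varepsilon e^{m(1+3\eta)}\geq1$, that is, if $\varrho\leq\varepsilon^{\omega'}$.
\end{proof}

Let $K$ be a compact subset of $\Theta_4$. The estimator is now a measurable minimizer on $K\times\G$ of
\begin{gather*}
Q_n(\gamma,\theta,G)=\int|L_n(\xi-\theta/2)-L(\xi-\theta/2)|^2\,\mu(d\xi).
\end{gather*}

\begin{proposition}\label{ProTemp}
Suppose that the true triples lie in $K\times\G$ and that $(\gamma,\theta)$ converges to $(\gamma_0,\theta_0)$. For every $\omega'<\omega(\gamma_0,\theta_0,c)$, it holds
\begin{gather*}
|\widehat\gamma-\gamma|+|\widehat\theta-\theta|=O_P(n^{-\omega'/2}).
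\end{gather*}
\end{proposition}

\begin{proof}
For $\Re s>-\theta/2$ we have $nE|L_n(s)-L(s)|^2\leq L(-\theta)\leq M$. Since $\mu$ is finite, $Q_n=O_P(1/n)$ at the true triple and at the estimator, which we again take as the second triple. By \eqref{point},
\begin{gather*}
|L(s)-L_1(s)|\leq O_P(n^{-1/2})\{W(s+\theta/2)+W(s+\theta_1/2)\},\qquad\Re s>-\min(\theta,\theta_1)/2.
\end{gather*}
For $\Re s>0$, this bound gives consistency of $(\widehat\gamma,\widehat\theta)$, by compactness and Proposition \ref{ProId}. The same bound then shows that $\sup_{\mathcal S}|L-L_1|=O_P(n^{-1/2})$, and Proposition \ref{ProHolder} applies.
\end{proof}

\section{Lower bounds}\label{SecLow}
We now change $\gamma$ and absorb most of the change into the mixing law. In the variable $z$, a change of index creates a jump across the negative axis, whereas a change of $G$ adds an analytic function. We therefore construct a function which has the same jump and is small on $\Omega$.

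Fix $(\gamma,\theta)\in\Theta_2\cup\Theta_3\cup\Theta_4$ and define $\Omega$ by \eqref{Omega}. In all three regions,
\begin{gather}\label{sector}
|\arg z|\leq\pi\alpha/2<\pi\qquad\text{for }z\in\Omega\setminus\{0\}.
\end{gather}
Fix $\epsilon\in\,]0,1/4]$ and numbers $c<c_1<c_2<c_3\leq c_1+\epsilon c/2$, with $c_1>(\theta/2)^\gamma$ if $\gamma<0$. The negative axis meets $\Pi(c_2)$ in an interval $]-t_2,0[$, where $t_2=\infty$ if $\gamma<0$. By a \emph{weight} we mean a bounded analytic function $\Lambda$ on $\Pi(c_2)$ which is real on the real axis and has a positive infimum on that interval. For a weight, put
\begin{gather*}
I(x)=\int_0^{t_2}\frac{x}{t+x}\,\frac{dt}{(1+t)^2\Lambda(-t)},\qquad I(\infty)=\lim_{x\to\infty}I(x).
\end{gather*}
We write $d_H^2(P,P_1)=\int(\sqrt{dP}-\sqrt{dP_1})^2$.

\begin{proposition}\label{ProConstr}
There is an integer $k\geq18$ with the following property. Let $\delta\in\,]0,n^{-\epsilon}]$ and a weight $\Lambda$, both depending on $n$, satisfy $\delta I(\infty)\sup|\Lambda|\leq n^{-\epsilon}$. Put $\gamma_1=\gamma(1+\delta)$. For large $n$ there are $G,G_1\in\G$ such that $d_H^2(P_{\gamma,\theta,G},P_{\gamma_1,\theta,G_1})$ is at most
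\begin{gather}\label{hell}
\frac C{n^2}+C\delta^2\sum_\kappa\int_{\Re w>\theta/2}\frac{\{|\Lambda(z)|+|z\Lambda'(z)|\}^2I(|z|)^2}{|w|^2(1+|z|)^{2k-2}}\,(\Re w-\theta/2)^\kappa\,dA(w).
\end{gather}
Here $z=w^\gamma$, and $\kappa$ takes the value $-\gamma_1$ and, if $\gamma>0$, also the value $k\gamma_1$.
\end{proposition}

\begin{proof}
Take $\lambda>b$ with $e^{c\lambda}<M$. Choose $k\geq2+4/\epsilon$ so large that $k/\lambda>c_3$ and that the gamma law with shape $k$ and mean $\lambda$ satisfies both constraints of $\G$ strictly. Let $G_1$ be its mixture with the gamma law of shape $k$ and rate $c_3$, where the latter has so small a positive proportion that the constraints remain strict. The transform $g_1$ is rational, with poles at $-c_3$ and $-k/\lambda$. Away from the poles, $|g_1'(y)|\leq C(1+|y|)^{-k-1}$.

On $\Pi(c_2)$, cut along the negative axis, let
\begin{gather*}
f(z)=g_1(\varsigma\{z^{1+\delta}-\theta^{\gamma_1}\})-g_1(\varsigma\{z-\theta^\gamma\}),\qquad\iota(t)=\frac1\pi\Im f(-t+i0).
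\end{gather*}
For small $\delta$ the arguments of $g_1$ stay away from the poles. Differentiation in $\delta$, and the bound $|\Im z^{1+\delta}|\leq\pi\delta t^{1+\delta}$ on the cut, give
\begin{gather*}
|f(z)|\leq C\delta(1+|z|)^{1-k},\qquad|\iota(t)|\leq C\delta\,t(1+t)^{-k-1}.
\end{gather*}
Put $q(z)=(z_0+\varsigma z)^{1-k}$, with a constant $z_0>c_2+\theta^\gamma$, and define
\begin{gather}\label{resid}
R(z)=\Lambda(z)q(z)\int_0^{t_2}\frac{z}{t+z}\,\frac{\iota(t)\,dt}{t\,\Lambda(-t)q(-t)}.
\end{gather}
Note that $|\iota(t)|/\{tq(-t)\}\leq C\delta(1+t)^{-2}$.

We first turn $f-R$ into a change of the mixing law. By the Plemelj formula, $\Im R(-t+i0)=\pi\iota(t)$, so $f-R$ extends analytically across the cut by reflection. Its modulus has bounded means on small circles around the origin, so that singularity is removable too. Average $f-R$ over discs of radius $(c_2-c_1)/2$. The area integral of $1/|t+z|$ over such a disc is bounded uniformly in $t$. Hence, on the closure of $\Pi(c_1)$,
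\begin{gather*}
|f(z)-R(z)|\leq C\delta\{1+I(\infty)\sup|\Lambda|\}(1+|z|)^{2-k}\leq Cn^{-\epsilon}(1+|z|)^{2-k}.
\end{gather*}
As a function of $y=\varsigma(z-\theta^\gamma)$, the difference $f-R$ is therefore the Laplace transform of a real function $\beta$ on $]0,\infty[$. Inversion along the line $\Re y=-c_1+1/v$ gives
\begin{gather}\label{beta}
|\beta(v)|\leq Cn^{-\epsilon}v^{k-3}e^{-c_1v}.
\end{gather}
The density of $G_1$ is at least $v^{k-1}e^{-c_3v}/C$. Thus, for large $n$, the signed measure $G_*=G_1+\beta(v)\,dv$ can be negative only where $v\leq Cn^{-\epsilon/2}$ or $v\geq\epsilon\log n/(c_3-c_1)$. By \eqref{beta} and the choice of $k$ and $c_3$, its negative part has mass $O(n^{-2})$. Let $G$ be its normalized positive part. Since $\int e^{cv}|\beta(v)|\,dv\to0$, we have $G\in\G$ for large $n$.

We next bound the distance. By construction, $R(w^\gamma)$ is the Laplace transform of the signed measure $P_{\gamma_1,\theta,G_1}-P_{\gamma,\theta,G_*}$, and it converges absolutely for $\Re w>\theta/2$. This measure has a density $\rho$, since for $\gamma<0$ its mass at zero is $R(0+)=0$. Let $p_1$ be the density of $P_{\gamma_1,\theta,G_1}$ on $]0,\infty[$. For $x\geq0$ with $p_1-\rho+x\geq0$,
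\begin{gather*}
(\sqrt{p_1-\rho+x}-\sqrt{p_1})^2\leq2\rho^2/p_1+2x.
\end{gather*}
Normalization at most doubles the Hellinger distance from a probability measure. Hence the squared distance of interest is at most $8\int\rho^2/p_1+Cn^{-2}$.

We claim that
\begin{gather}\label{dens}
1/p_1(x)\leq Ce^{\theta x}\sum_\kappa x^{1-\kappa}.
\end{gather}
For $\gamma<0$, it suffices to retain the event that $X$ has exactly one summand. For $\gamma>0$, if $p_*$ is the density of ${\rm TW}(\gamma_1,1,0)$, then
\begin{gather*}
e^{\theta x}p_1(x)\geq\int v^{-1/\gamma_1}p_*(xv^{-1/\gamma_1})\,G_1(dv).
\end{gather*}
The stable density is positive and continuous, and has order $x^{-1-\gamma_1}$ at infinity, locally uniformly in the index. Restricting the integral to $v\in[x^{\gamma_1},2x^{\gamma_1}]$ for $x\leq1$, and to $v\in[1,2]$ for $x>1$, proves \eqref{dens}.

Plancherel's Theorem on vertical lines, followed by integration in $\Re w$, gives for $\kappa>-1$
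\begin{gather*}
\int_0^\infty\rho(x)^2e^{\theta x}x^{1-\kappa}\,dx=\frac{2^\kappa}{\pi\Gamma(\kappa+1)}\int_{\Re w>\theta/2}\Big|\frac{d}{dw}R(w^\gamma)\Big|^2(\Re w-\theta/2)^\kappa\,dA(w).
\end{gather*}
Finally, \eqref{sector} implies that $|t+z|\geq(t+|z|)/C$ on $\Omega$. Differentiating \eqref{resid}, we obtain there
\begin{gather*}
|zR'(z)|\leq C\delta\{|\Lambda(z)|+|z\Lambda'(z)|\}(1+|z|)^{1-k}I(|z|),
\end{gather*}
and \eqref{hell} follows.
\end{proof}

\begin{proposition}\label{ProLow}
Fix $(\gamma,\theta)\in\Theta_j$. Put $r_n=n^{-1/2}$ if $j=1$, $r_n=r_n(\gamma)$ if $j=2,3$, and $r_n=n^{-\omega'/2}$, with any $\omega'>\omega(\gamma,\theta,c)$, if $j=4$. There are $t_0,\epsilon>0$ and a sequence $\gamma_n=\gamma+O(n^{-\epsilon})$ such that every estimator $\widehat\gamma$ satisfies
\begin{gather*}
\liminf_{n\to\infty}\ \max_{\gamma_*\in\{\gamma,\gamma_n\}}\ \sup_{G\in\G}\ P_{\gamma_*,\theta,G}^{\otimes n}\big(|\widehat\gamma-\gamma_*|\geq t_0r_n\big)\geq\frac14.
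\end{gather*}
\end{proposition}

\begin{proof}
The total variation distance between two $n$-fold products is at most $\sqrt n\,d_H$. By Le Cam's two-point argument, it suffices to find $\delta\geq r_n/C$, polynomially small, and two laws of the model with indices $\gamma$ and $\gamma(1+\delta)$ such that $nd_H^2\leq1/4$.

Let $j=1$, and let both mixing laws be the Dirac mass at $b$. Then $X$ is the sum of the points of a Poisson process with intensity $bx^{\alpha-1}e^{-\theta x}/\Gamma(\alpha)$. The Hellinger distance is bounded by that between the two intensities, which is $O(\delta)$, and the assertion follows.

Let $j=2,3$, and take $\epsilon=1/4$. We use the Mittag-Leffler functions
\begin{gather*}
\mathcal E_i(y)=\sum_{l\geq0}\frac{y^l}{\Gamma((2-\alpha)l+i)},\qquad i=1,2.
\end{gather*}
They satisfy $|\mathcal E_i(y)|\leq C\exp(|y|^{1/(2-\alpha)})$ everywhere and are bounded on $|\arg(-y)|\leq\pi\alpha/2$ (\citealp{POD}, Theorems 1.5 and 1.6). The function $y\mathcal E_2'(y)=\{\mathcal E_1(y)-\mathcal E_2(y)\}/(2-\alpha)$ is bounded on the same sector. With a large constant $z_0$, put
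\begin{gather*}
\phi(z)=\frac z{z_0+z}\quad\text{if }j=3,\qquad\phi(z)=\frac{z\{1-z/(4z_1)\}}{(1-z/z_0)^2},\quad z_1=(\theta/2)^\gamma,\quad\text{if }j=2.
\end{gather*}
Then $\phi$ is bounded on $\Pi(c_2)$, and $-\phi(-t)\geq\min(t,1)/C$ for $0<t<t_2$. On $\Omega$, the ratio $z\phi'/\phi$ is bounded and $|\arg\phi(z)|\leq|\arg z|$. The last inequality is immediate for $j=3$. For $j=2$, the set $\Omega$ lies in the disc $|z|\leq z_1$, where the derivative of $\log\{\phi(z)/z\}$ has real part in $[-1/z_1,0]$. Vertical integration gives $-\sin(\arg z)\leq\arg\{\phi(z)/z\}\leq0$ for $\Im z\geq0$, as required.

Now let $u=(\epsilon_1\log n)^{-(2-\alpha)}$ and $\Lambda(z)=\mathcal E_2(-\phi(z)/u)$. If $\epsilon_1>0$ is small, $\sup|\Lambda|\leq Cn^{1/8}$. By \eqref{sector}, $|\Lambda|+|z\Lambda'|\leq C$ on $\Omega$. The series has positive coefficients, so $\Lambda(-t)\geq\{1+\min(t,1)/u\}^2/C$. Since $x/(t+x)\leq\min\{1,(x/t)^{3/4}\}$, it follows that
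\begin{gather*}
I(x)\leq Cu\min\{1,(x/u)^{3/4}\}.
\end{gather*}
Take $\delta=\delta_0(nu)^{-1/2}$, for a constant $\delta_0\in\,]0,1]$. Proposition \ref{ProConstr} applies for large $n$. In polar coordinates for $w$, with $x=|w|^\gamma$, each integral in \eqref{hell} is at most
\begin{gather*}
C\int_0^\infty I(x)^2(1+x)^{2-2k}x^{\kappa/\gamma-1}\,dx.
\end{gather*}
The angular integral is bounded because $\kappa>0$ if $j=2$, while $\theta=0$ and $\kappa>-1$ if $j=3$. For $\kappa=-\gamma_1$ the last display is $O(u^{1-\delta})=O(u)$, and for $\kappa=k\gamma_1$ it is $O(u^2)$. Therefore $nd_H^2\leq C\delta_0^2+C/n$, and a small $\delta_0$ gives the result.

Let $j=4$. Take a small $\epsilon>0$ and $c_3\leq c+\epsilon c/2$. Let $D_2$, $U_2$, $\Phi_2$ and $\omega_2$ be defined as in Section \ref{SecTemp}, with $c_2$ in place of $c$. By the Maximum Principle,
\begin{gather*}
U_2(z)\leq\frac{\Re z+c_2-\theta^\gamma}{c_2-\theta^\gamma+(\theta/2)^\gamma}.
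\end{gather*}
Thus $U_2\leq C\epsilon$ on $\partial\Pi(c)$, and $\omega\leq\omega_2\leq\omega+C\epsilon$, with $C$ independent of $\epsilon$. We fix $\epsilon$ so small that $\omega_2+3\epsilon<\min(\omega',1)$.

Let $\vartheta$ be a smooth real function which equals $1$ on $[0,1-2\epsilon]$ and $0$ on $[1-\epsilon,1]$. With $m=(\log n)/2$ and $z_0>c_2$, put
\begin{gather*}
\Lambda_0(z)=\vartheta(U_2(z))\frac{e^{m\{1-\Phi_2(z)\}}}{(z_0+z)^3},\qquad
\Lambda(z)=\Lambda_0(z)-\frac1\pi\int_{D_2}\frac{\bar\partial\Lambda_0(\zeta)}{z-\zeta}\,dA(\zeta),
\end{gather*}
where $\Lambda_0=0$ on $\Omega$. The two boundary curves of $D_2$ are unbounded and at a positive distance from each other. By Beurling's estimate (see \citealp{GM}, Chapter III), $U_2(z)$ differs from its value at the nearest boundary point by at most $C\operatorname{dist}(z,\partial D_2)^{1/2}$. Hence $\Lambda_0$ vanishes within a fixed distance of $\Omega$. For the same reason, the set $\{1-2\epsilon\leq U_2\leq1-\epsilon\}$ is at a positive distance from $\partial D_2$, so the gradient of $U_2$ is bounded on it. It follows that $|\bar\partial\Lambda_0(z)|\leq Ce^{2m\epsilon}(1+|z|)^{-3}$ and that $|\Lambda-\Lambda_0|\leq Ce^{2m\epsilon}$.

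The function $\Lambda$ is analytic on $\Pi(c_2)$, because $\bar\partial\Lambda=0$, and it is real on the real axis by symmetry. On the negative axis, $\Phi_2\leq\omega_2<1-3\epsilon$. For large $n$, using Cauchy's estimate for the derivative, we thus have
\begin{gather*}
\sup|\Lambda|\leq Ce^m,\qquad\Lambda(-t)\geq e^{m(1-\omega_2)}/C,\qquad|\Lambda|+|\Lambda'|\leq Ce^{2m\epsilon}\quad\text{on }\Omega.
\end{gather*}
In particular, $I(\infty)\leq Ce^{-m(1-\omega_2)}$. Take $\delta=e^{-m(\omega_2+3\epsilon)}\geq r_n$. Then $\delta I(\infty)\sup|\Lambda|\leq Cn^{-3\epsilon/2}$, and Proposition \ref{ProConstr} applies. For both values of $\kappa$, the function $|w|^{-2}(1+|w|^\gamma)^{4-2k}(\Re w-\theta/2)^\kappa$ has a bounded integral over $\Re w>\theta/2$. Therefore
\begin{gather*}
d_H^2\leq Cn^{-2}+C\delta^2e^{4m\epsilon}e^{-2m(1-\omega_2)}=O(n^{-1-\epsilon}),
\end{gather*}
which completes the proof.
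\end{proof}

\begin{remark}
Let $(\gamma_0,\theta_0)$ be any admissible pair, with $\gamma_0<1$ and $\gamma_0\neq0$. An estimator of $\gamma$ which is $\sqrt n$-consistent, uniformly over $\G$ and over some neighbourhood of $(\gamma_0,\theta_0)$, exists if and only if $\gamma_0<-2$. Sufficiency follows from Proposition \ref{ProRoot} and compactness. If $\gamma_0\geq-2$, every neighbourhood contains a point of $\Theta_2\cup\Theta_3\cup\Theta_4$, where Proposition \ref{ProLow} excludes this rate, or a point where identifiability fails.
\end{remark}

\section{Discussion and concluding remarks}\label{SecDisc}
In the four regions considered, the index of a Tweedie mixture can be estimated at the optimal rate from the Laplace transform, without a model for the mixing law. An unknown mixing law leaves the parametric rate unchanged for $\gamma<-2$. Over the class $\G$, it costs a power of $\log n$ for $-2<\gamma<0$ and for stable mixtures, and a power of $n$ for tempered stable mixtures. Tempering thus makes the index harder to estimate, since it separates the branch point of the transform from the region in which the transform is observed.

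Some questions remain open. We have not determined the exact rate at $\gamma=-2$, the behaviour at $\theta^\gamma=c$, or the factor $n^{o(1)}$ in the tempered case. The estimators of Sections \ref{SecCorner} and \ref{SecTemp} require the parameter region and the constants defining $\G$. Their criteria are convex in $G$ for fixed $(\gamma,\theta)$, but their finite-sample performance has not been studied. Finally, the test of Section \ref{SecRoot} checks finitely many consequences of \eqref{ray}, and so it is not consistent against every alternative.

\begin{thebibliography}{99}
\bibitem[Abbring(2012)]{ABB} Abbring, J. H. (2012). Mixed hitting-time models. \emph{Econometrica}, 80, 783--819.
\bibitem[Barabesi et al.(2016)]{BCCP} Barabesi, L., Cerasa, A., Cerioli, A., and Perrotta, D. (2016). A new family of tempered distributions. \emph{Electronic Journal of Statistics}, 10, 3871--3893.
\bibitem[Barabesi et al.(2024)]{BDMPP} Barabesi, L., Di Noia, A., Marcheselli, M., Pisani, C., and Pratelli, L. (2024). Estimation and goodness-of-fit testing for non-negative random variables with explicit Laplace transform. arXiv:2405.15041.
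\bibitem[Belomestny(2011)]{BEL} Belomestny, D. (2011). Statistical inference for time-changed L\'evy processes via composite characteristic function estimation. \emph{Annals of Statistics}, 39, 2205--2242.
\bibitem[Belomestny et al.(2024)]{BMP} Belomestny, D., Morozova, E., and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419.
\bibitem[Belomestny and Panov(2013)]{BP} Belomestny, D. and Panov, V. (2013). Estimation of the activity of jumps in time-changed L\'evy models. \emph{Electronic Journal of Statistics}, 7, 2970--3003.
\bibitem[Garnett and Marshall(2005)]{GM} Garnett, J. B. and Marshall, D. E. (2005). \emph{Harmonic Measure}. Cambridge University Press.
\bibitem[Hahn(1994)]{HAHN} Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Review of Economic Studies}, 61, 607--629.
\bibitem[Heckman and Singer(1984)]{HS} Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 51, 231--241.
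\bibitem[Ishwaran(1996)]{ISH} Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics}, 24, 1572--1585.
\bibitem[Massing(2023)]{MAS} Massing, T. (2023). Parametric estimation of tempered stable laws. arXiv:2303.07060.
\bibitem[Podlubny(1999)]{POD} Podlubny, I. (1999). \emph{Fractional Differential Equations}. Academic Press.
\bibitem[Polyanskiy et al.(2017)]{PSW} Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In \emph{Proceedings of the 2017 Conference on Learning Theory}.
\bibitem[Stieltjes(1894)]{STI} Stieltjes, T. J. (1894). Recherches sur les fractions continues. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 8, J1--J122.
\bibitem[Torricelli et al.(2022)]{TBC} Torricelli, L., Barabesi, L., and Cerioli, A. (2022). Tempered positive Linnik processes and their representations. \emph{Electronic Journal of Statistics}, 16, 6313--6347.
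\bibitem[Trefethen(2020)]{TRE} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60, 901--915.
\end{thebibliography}
\end{document}
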